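# Equivalence and Cores for Incomplete Databases in Open and Closed Worlds under Subinstance-Closed Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An incomplete instance with open and closed nulls stands for a set of possible worlds. For the semantics OCWA\*, Forssell, Kharlamov and Thorstensen characterized implication by homomorphic covers, and equivalence by a canonical finite set of subinstances, the multicore. Both characterizations assume that every world is legal. We extend them to every class of legal worlds that is closed under subinstances, with no definability assumption. Such classes include those given by keys, denial constraints, cardinality bounds, acyclicity and planarity.

Over any fixed finite set of constants, we show that an instance can be replaced by a finite *basis* of instances, unique up to equivalence. Implication under the constraints is then decided by covers, and equivalence by the multicores of the basis. The basis is computable when the class is definable in monadic second-order logic. Implication and equivalence remain NP-complete under equality-generating dependencies. Under denial constraints with equalities and disequalities they are coNEXPTIME-complete, already for one fixed cardinality bound.

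We also strengthen the unconstrained theorem: every subinstance-minimal equivalent instance is an image of the union of the multicore, whether or not its annotation is minimal. Finally, we show that the finite basis property can fail for a single inclusion dependency.

## 1 Introduction

**Data Exchange with Target Constraints.** Moving data between schemas typically produces a target instance with nulls [5]. The possible worlds of that instance can be defined under the open world assumption (OWA) [5, 6], the closed world assumption (CWA) [9], the closed powerset semantics (PCWA) [8], or a mixture in which each null is marked open or closed [10]. Forssell, Kharlamov and Thorstensen [7], henceforth FKT, introduced the semantics OCWA\*, which subsumes the last two.

A target schema usually carries integrity constraints too, and these select a class $K$ of legal worlds. Many common constraints cannot be violated by deleting tuples, so that $K$ is *closed under subinstances*. Examples are keys and other equality-generating dependencies (egds), denial constraints, finite attribute domains, upper bounds on cardinalities, and acyclicity.

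**Problems under Constraints.** We study three questions relative to $K$:

- **[Semantic Implication:]** is every legal world of one instance a world of another?
- **[Equivalence:]** do two instances have the same legal worlds?
- **[Minimality, Core:]** is there a canonical minimal description of the legal worlds?

**Earlier Work on These Problems.** Without constraints, the answers for OWA are homomorphisms and cores [6]. For PCWA, implication amounts to a homomorphic cover [8]. FKT prove two main results for OCWA\*.

1. Implication is characterized by covers onto two copies of an instance, and is NP-complete [7, Theorem 3].
2. Instances without redundant closed nulls, called *annotation-minimal*, are equivalent exactly when their *multicores* agree. If such an instance has no proper equivalent subinstance, it is an image of the union of its multicore [7, Theorem 11].

Neither characterization survives the addition of a key. If the first attribute of $R$ is a key, then $R(a,x)$ with $x$ open and $R(a,X)$ with $X$ closed have the same legal worlds, yet their multicores differ.

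Related questions have been studied for containment of closed-world tables with conditions [1], and for closed-world solutions under target dependencies [9]. Cohen [2] treats equivalence under keys for queries mixing set and bag semantics, where keys also change the status of variables. We know of no extension of the two FKT theorems to constraints.

**Our Approach to Implication and Equivalence.** Call an instance *safe* if any number of copies of it, sharing only constants and closed nulls, can be realized as a legal world. We introduce a *closing chase*, which specializes open nulls and creates closed ones. It terminates for every subinstance-closed $K$, and yields finitely many safe instances that together have the same legal worlds as the input. The maximal ones form a *basis*, to which the cover test applies unchanged.

The procedure descends from the classical chase [11], and the basis plays a role similar to that of a universal model set [3]. The proof of its main step adapts the greedy argument behind the sunflower lemma of Erdős and Rado [4].

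**Our Approach to Minimality and Cores.** The multicores of the basis form a complete invariant for equivalence under $K$. They are also minimal, in that their members embed into every representation by safe instances. One obstacle is that safety can require closed nulls that are otherwise redundant. We therefore remove the annotation-minimality hypothesis from the FKT theorem, which strengthens it even without constraints.

For subinstance-closed $K$, and instances over a fixed finite set of constants, our contributions are:

- existence and uniqueness of a finite basis, and a cover characterization of implication (Theorems 1 and 2);
- decidability when $K$ is definable in monadic second-order logic (MSO), NP-completeness for egds, and coNEXPTIME-completeness for denial constraints with $=$ and $\neq$ (Proposition 1, Theorems 3 and 4);
- lower bounds on the basis, and an example showing that closure under *induced* subinstances is not enough (Theorem 5);
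- the multicore theorem for arbitrary annotations (Theorem 6) and under constraints (Theorem 7).

Section 2 fixes notation, and Section 3 presents the closing chase. Section 4 treats implication and its complexity, and Section 5 gives the negative results. Sections 6 and 7 treat minimality, first without and then with constraints.

## 2 Preliminaries

Results of FKT are numbered as in the arXiv version of [7].

### 2.1 Incomplete Databases and Homomorphisms

An *instance* $A$ is a finite non-empty set of atoms over constants and nulls, and $|A|$ is its number of atoms. A *world* is an instance without nulls. In an *annotated instance* each null is either *open*, written in lower case, or *closed*, written in upper case. We write $A[\mathbf X]$ to display the closed nulls.

A *homomorphism* is a map on terms that preserves atoms and fixes constants. It need not respect annotations. We say that it *hits* the atoms in its image, and that $B$ is an *image* of $A$ if $B=h(A)$ for some homomorphism $h$. A *subinstance* is a non-empty subset of atoms, with the inherited annotation. A subinstance $E\subseteq A$ is *reflective* if some homomorphism $A\to E$, called a *retraction*, is the identity on $E$.

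Let $A^n$ be the union of $n$ copies of $A$ that share their closed nulls and have pairwise disjoint open nulls. The inclusion of the $i$th copy is $\pi_i:A\to A^n$. Homomorphisms $g_1,\dots,g_n:A\to J$ that agree on the closed nulls combine into $\langle g_1,\dots,g_n\rangle:A^n\to J$. We put $\nabla=\langle \mathrm{id},\dots,\mathrm{id}\rangle:A^n\to A$.

Throughout, $P$ is a finite set of constants, and all annotated instances take their constants from $P$. Worlds may use any constants. A *freeze* of an annotated instance is a world obtained by replacing its nulls injectively by constants outside $P$.

### 2.2 The Semantics OCWA\*

An *RCN-cover* from $A$ to $J$ is a set of homomorphisms $A\to J$ that agree on the closed nulls of $A$ and together hit every atom of $J$. The set $[\![A]\!]$ consists of the worlds to which $A$ has an RCN-cover. PCWA is the case without closed nulls. We write $A\le B$ for $[\![A]\!]\subseteq[\![B]\!]$, and $A\equiv B$ for $[\![A]\!]=[\![B]\!]$.

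For $g:A\to J$, let $\mathrm{cov}_A(g)$ be the set of atoms of $J$ hit by homomorphisms that agree with $g$ on the closed nulls of $A$. Call $h:B\to A$ a *witness* if
$$\mathrm{cov}_A(g)\subseteq \mathrm{cov}_B(gh)\qquad\text{for all instances }J\text{ and all }g:A\to J.$$
Witnesses are closed under composition. The next lemma is essentially [7, Theorem 3]. We include the short proof because we need the formulation with witnesses.

**Lemma 1.** *Let $A$ and $B[\mathbf Y]$ be annotated instances, and let $n\ge|\mathbf Y|$. The following are equivalent:*

1. *$A\le B$.*
2. *Some freeze of $A^{n+1}$ is in $[\![B]\!]$.*
3. *Some $h:B\to A$ satisfies $\pi_2(A)\subseteq\mathrm{cov}_B(\pi_1h)$ in $A^2$.*
4. *There is a witness $h:B\to A$.*
5. *Some RCN-cover from $B$ to $A^2$ contains a homomorphism of the form $\pi_1h$.*

*Conditions 3–5 hold for the same homomorphisms $h$.*

*Proof.* 1⇒2: Every freeze of $A^{n+1}$ is in $[\![A]\!]$.

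2⇒3: The constants of $B$ lie in $P$, so undoing the freeze gives an RCN-cover $H$ from $B$ to $A^{n+1}$. In some copy of $A$, no open null is a value of $\mathbf Y$. Let $r:A^{n+1}\to A^2$ send that copy to the second copy, and all others to the first. Choose $h_0\in H$ and put $h=\nabla h_0$. The maps $rf$, for $f\in H$, agree with $\pi_1h$ on $\mathbf Y$ and hit all of $\pi_2(A)$.

3⇒4: If $g,g':A\to J$ agree on the closed nulls, then composing with $\langle g,g'\rangle$ shows that $g'(A)\subseteq\mathrm{cov}_B(gh)$.

For 4⇒5 take $g=\pi_1$. The implications 5⇒3 and 4⇒1 follow from the definitions. ∎

### 2.3 Constraints

Unless stated otherwise, $K$ is an arbitrary class of worlds closed under subinstances. It need not be decidable, or invariant under renaming of constants.

Calligraphic letters $\mathcal A,\mathcal B,\mathcal C$ denote finite sets of annotated instances, and $[\![\mathcal A]\!]=\bigcup_{A\in\mathcal A}[\![A]\!]$. We identify $A$ with $\{A\}$. The *legal worlds* of $\mathcal A$ are the members of $[\![\mathcal A]\!]\cap K$. We write $\mathcal A\le_K\mathcal B$ if they all lie in $[\![\mathcal B]\!]$, and $\mathcal A\equiv_K\mathcal B$ if also $\mathcal B\le_K\mathcal A$.

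A *denial constraint* is a sentence $\neg\exists\mathbf x(\varphi\wedge\psi)$. Here $\varphi$ is a non-empty conjunction of relational atoms containing all the variables, $\psi$ is a Boolean combination of equalities, and all constants are in $P$. An *egd* is the case where $\psi$ is a single disequality.

## 3 Our Construction: The Closing Chase

**Definition 1.** An annotated instance is *realizable* if it has a freeze in $K$. An annotated instance $C$ is *safe* if $C^n$ is realizable for every $n\ge1$. A *basis* of $\mathcal A$ is a finite set $\mathcal C$ of safe, pairwise $\le$-incomparable instances with $\mathcal C\equiv_K\mathcal A$.

**Example 1.** Let $A=\{R(a,x)\}$.

- If the first attribute is a key, then $\{R(a,X)\}$ alone forms a basis.
- If each value has at most two $R$-successors, then $\{R(a,X),R(a,Y)\}$ alone forms a basis.
- If the second attribute ranges over $\{b,c\}\subseteq P$, then the three subinstances of $\{R(a,b),R(a,c)\}$ form a basis.

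Thus constraints lead to closed nulls and to unions, even when one starts in PCWA.

A *state* is a non-empty finite list of annotated instances, called *pieces*, any two of which share only constants and closed nulls. We identify a state $S$ with the union of its pieces. Given an assignment $v$ of constants to the closed nulls, a *$v$-homomorphism* is one that agrees with $v$. Pieces share no open nulls, so $I\in[\![S]\!]$ holds exactly when there is a $v$ such that

> (∗) every piece has a $v$-homomorphism to $I$, and every atom of $I$ is hit by a $v$-homomorphism from some piece.

**Definition 2.** Let $S$ be an unsafe state. Choose $n$ and an unrealizable subinstance $W\subseteq S^n$, and let $s$ be the number of nulls of $W$. The *children* of $S$ are all states obtained by one of the following steps.

- **Merge.** Replace one closed null, everywhere, by another closed null of $S$ or by a constant in $P$.
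- **Split.** Choose a piece $p$ that has an open null, and take fresh closed nulls $U_1,\dots,U_s$. A *specialization* of $p$ replaces one of its open nulls by another open null of $p$, a constant in $P$, or some $U_i$. Replace $p$ by a non-empty set of its specializations, with their open nulls renamed apart.

Safe states have no children.

**Lemma 2.** *Let $S$ be unsafe. Every child $S'$ satisfies $S'\le S$, and every legal world of $S$ is a world of some child.*

*Proof.* The first claim is clear for a merge. In a split, each specialization is an image of $p$ under a homomorphism that fixes the closed nulls of $p$. At least one specialization is present, so (∗) for $S'$ implies (∗) for $S$.

Now let $I\in K$ and $v$ satisfy (∗) for $S$. If $v$ identifies two closed nulls or takes a value in $P$, then $I$ is a world of a merge child. So assume that $v$ is injective and avoids $P$.

We try to extend $v$ to a homomorphism $g:S^n\to I$, handling one copy of one piece at a time. Suppose the next piece is $p$. Let $V$ be the set of values already assigned to nulls of $W$, including its closed nulls, so that $|V|\le s$. We use a $v$-homomorphism $p\to I$ that maps the open nulls of $p$ injectively to values outside $V\cup P$, if there is one.

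If this always succeeds, then $g(W)\subseteq I$ is a freeze of $W$. It lies in $K$ by closure under subinstances, contradicting the choice of $W$.

Hence the construction stops at some $p$ and $V$. By (∗), this piece $p$ has an open null. Every $v$-homomorphism $p\to I$ then identifies two open nulls, or sends one into $V\cup P$. Extend $v$ to $v'$ so that the values $v'(U_i)$ include $V$. Every $v$-homomorphism $p\to I$ now factors through a $v'$-homomorphism from a specialization, with the same image.

Replace $p$ by those specializations that have a $v'$-homomorphism to $I$. There is at least one, so this gives a child, and that child satisfies (∗) for $I$ and $v'$. ∎

**Theorem 1.** *If $K$ is closed under subinstances, then every $\mathcal A$ has a basis.*

*Suppose in addition that every unrealizable instance has an unrealizable subinstance with at most $s$ nulls. Then an instance $A$ with $a$ open nulls has a basis whose members have at most $|A|\,(a+s+|P|+1)^{2a}$ atoms each.*

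*Proof.* For each $A\in\mathcal A$, form the tree of descendants of the one-piece state $A$. This tree is finitely branching.

Let $a$ be the number of open nulls of $A$. For a state in the tree, let $n_j$ count the pieces with exactly $j$ open nulls, and let $c$ count the closed nulls. A merge lowers $c$ and preserves each $n_j$. A split lowers some $n_j$ with $j\ge1$, and can raise only $n_{j-1}$ and $c$. So the tuple $(n_a,\dots,n_1,c)$ decreases lexicographically along every branch. By König's lemma the tree is finite.

By Lemma 2, an unsafe leaf has no legal worlds, and the safe leaves together have the same legal worlds as $A$. Collect the safe leaves of all the trees, and keep one from each $\le$-maximal equivalence class. This is a basis.

For the bound, always choose $W$ with at most $s$ nulls. A piece then has at most $b=(a+s+|P|+1)^2$ specializations, so $\sum_{j\ge 0} n_jb^j$ never increases. Every state therefore has at most $b^a$ pieces, and each piece is an image of $A$. ∎

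## 4 OCWA\* under Constraints: Implication, Equivalence

Safe instances can be compared with a union one member at a time, as in the theorem of Sagiv and Yannakakis on unions of conjunctive queries [14].

**Theorem 2.** *Let $K$ be closed under subinstances, and let $\mathcal C$ be a basis of $\mathcal A$. For every $\mathcal B$ the following are equivalent:*

1. *$\mathcal A\le_K\mathcal B$.*
2. *$[\![\mathcal C]\!]\subseteq[\![\mathcal B]\!]$.*
3. *For every $C\in\mathcal C$, some $B\in\mathcal B$ has an RCN-cover to $C^2$ containing a homomorphism that factors through $\pi_1$.*

*Moreover, between any two bases of $\mathcal A$ there is a bijection that pairs equivalent instances.*

*Proof.* By Lemma 1, condition 3 says that each $C\in\mathcal C$ satisfies $C\le B$ for some $B\in\mathcal B$. Hence 3⇒2⇒1.

Assume 1, and let $n$ bound the number of closed nulls in each member of $\mathcal B$. Since $C\in\mathcal C$ is safe, some freeze of $C^{n+1}$ is in $K$. This freeze is a legal world of $C$, hence of $\mathcal A$, and so it lies in some $[\![B]\!]$. Lemma 1 gives $C\le B$.

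Let $\mathcal C'$ be another basis, and let $C\in\mathcal C$. Applying 1⇒3 twice gives $C\le C'\le C''$ with $C'\in\mathcal C'$ and $C''\in\mathcal C$. Incomparability forces $C''=C$, so $C\equiv C'$. By symmetry and incomparability, this pairing is a bijection. ∎

We write $\beta_K(\mathcal A)$ for the basis, leaving $P$ implicit.

**Complexity analysis.** We first give a general condition under which the chase is effective.

**Proposition 1.** *If $K$ is closed under subinstances and is defined by a given MSO sentence with constants in $P$, then $\beta_K(\mathcal A)$ is computable. Hence $\le_K$ and $\equiv_K$ are decidable.*

*Proof.* All freezes of an instance agree on the sentence, so realizability is decidable. Let $q$ be the quantifier rank. Regard $S^n$ as a structure in which the elements of $P$ and the closed nulls are named.

We use the standard composition theorem for MSO (see [12]): if two structures share only their named elements, then the rank-$q$ type of their union is determined by their rank-$q$ types. So, for fixed $S$, the type of $S^n$ determines that of $S^{n+1}$.

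There are finitely many types, so we can compute these types until one repeats. This either shows that $S$ is safe, or finds an unrealizable $S^n$ to serve as $W$. The trees of Theorem 1 are therefore computable, and Lemma 1 lets us select the maximal safe leaves. ∎

In the next two theorems, $K$ is given by a finite set $\Sigma$ of denial constraints that is part of the input. Let $s\ge1$ bound the number of variables in each constraint. A violation involves at most $s$ nulls, and hence at most $s$ copies. Therefore $C$ is safe exactly when $C^s$ satisfies $\Sigma$, with nulls read as distinct new values.

**Theorem 3.** *Under egds, $\beta_K(A)$ has at most one member, which can be chosen with at most $|A|$ atoms. Implication and equivalence under egds are NP-complete.*

*Proof.* Start with $C=A$. Suppose that an egd, matched in $C^s$, equates distinct terms $\pi_i(t)$ and $\pi_j(t')$. Unless both $t$ and $t'$ are open nulls, we may take $i=j$.

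Let $H$ be an RCN-cover from $C$ to a legal world. Any $s$ members of $H$ combine into a homomorphism from $C^s$ to that world. Hence $h(t)=h(t')$ for all $h\in H$. If $i\ne j$, then even $h(t)=h'(t')$ for all $h,h'\in H$.

If $t$ and $t'$ are both constants, there is no legal world, and we stop with the empty basis. Otherwise identify $t$ and $t'$, keeping a constant in preference to a null, and a closed null in preference to an open one. If $i\ne j$, also close the resulting null.

The new instance $C'$ satisfies $C'\le C$, and $H$ induces an RCN-cover from $C'$. So the step preserves the legal worlds. It lowers the number of nulls plus the number of open nulls, and does not increase the number of atoms. After linearly many steps we reach the empty basis or a safe instance.

To certify $\mathcal A\le_K\mathcal B$, guess for each $A\in\mathcal A$ a sequence of such steps, with their matches. The sequence must end either with the empty basis, or at an instance $C$ for which we also guess a cover as in Lemma 1(5) from some $B\in\mathcal B$. That cover needs at most $2|C|+1$ homomorphisms. The test is sound because steps preserve legal worlds, and it is complete by Theorem 2.

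Hardness holds already for $\Sigma=\emptyset$, by reduction from 3-colourability as in [7]. Given a graph with at least one edge, put each edge in a triangle with a new vertex, and read all vertices as open nulls. The resulting instance is implied by the triangle, and equivalent to it, exactly when the graph is 3-colourable. ∎

For denial constraints we need a gadget. Take ternary relations $\mathsf N$ and $\mathsf L$, and let $K_*$ be the class of worlds with at most four $\mathsf N$-atoms. One denial constraint defines $K_*$. Let $T$ consist of the four atoms $\mathsf N(b,b',\neg(b\wedge b'))$ with $b,b'\in\{0,1\}$. For distinct constants $c_1,\dots,c_\ell$, put
$$\mathrm{Rec}(u,\mathbf x)=\{\mathsf L(u,c_i,x_i),\ \mathsf N(x_i,x_i,x_i')\mid 1\le i\le\ell\},$$
where the $x'_i$ are fresh open nulls. Let $A_\ell=T\cup\mathrm{Rec}(u,\mathbf x)$, with all nulls open.

A *record* of a world $I$ is a pair $(d,w)$ with $w\in\{0,1\}^\ell$ and $\mathsf L(d,c_i,w_i)\in I$ for all $i$. The legal worlds of $A_\ell$ under $K_*$ are exactly the worlds in which

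> (∗∗) the $\mathsf N$-atoms are those of $T$, there is a record, and every $\mathsf L$-atom belongs to a record.

**Theorem 4.** *Implication and equivalence under denial constraints are coNEXPTIME-complete. Hardness holds for single instances and the fixed class $K_*$.*

*Proof.* Suppose $\mathcal A\not\le_K\mathcal B$, and choose $A\in\mathcal A$ with $A\not\le_K\mathcal B$. By Theorems 1 and 2, some $C\in\beta_K(A)$ of exponential size satisfies $C\not\le B$ for all $B\in\mathcal B$. Let $n$ bound the number of closed nulls in each $B$. By Lemma 1, a freeze of $C^{n+1}$ is a legal world of $A$ outside $[\![\mathcal B]\!]$.

We can guess this world. We can then check it in exponential time, by enumerating the maps into it from the constraints and from the input instances. This proves the upper bound.

For hardness we use the NEXPTIME-completeness of succinct 3-colourability [13]: given a Boolean circuit defining the edges of a graph $G$ on $\{0,1\}^m$, decide whether $G$ is 3-colourable.

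Put $\ell=m+2$. Read a word $w\in\{0,1\}^\ell$ as an address $\mathrm{ad}(w)\in\{0,1\}^m$ followed by a two-bit colour. Let $\mathrm{Err}(z,z')$ say that $z$ has colour $00$, or that $z$ and $z'$ have adjacent addresses and equal colours. Build a polynomial-size NAND circuit for
$$F(y,z,z',x)\;=\;\mathrm{Err}(z,z')\ \vee\ y\notin\{\mathrm{ad}(z),\mathrm{ad}(z'),\mathrm{ad}(x)\}.$$
Let $B$ be the union of:

- $T$, $\mathrm{Rec}(U,\mathbf Z)$, $\mathrm{Rec}(U',\mathbf Z')$ and $\mathrm{Rec}(u,\mathbf x)$;
- the atoms $\mathsf N(Y_j,Y_j,y'_j)$ for $1\le j\le m$;
- one $\mathsf N$-atom for each gate of $F(\mathbf Y,\mathbf Z,\mathbf Z',\mathbf x)$, with fresh open nulls for internal wires and the constant $1$ for the output.

The closed nulls are $U,U',\mathbf Z,\mathbf Z',\mathbf Y$.

If the $\mathsf N$-atoms of $I$ are those of $T$, then a homomorphism $B\to I$ is exactly a choice of an address and three records that make $F$ true. It hits $T$ and the atoms of these three records. In particular every legal world of $B$ satisfies (∗∗), so $B\le_{K_*}A_\ell$.

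Suppose that $G$ is not 3-colourable, and let $I$ satisfy (∗∗). If two records, possibly equal, satisfy $\mathrm{Err}$, assign them to $(U,\mathbf Z)$ and $(U',\mathbf Z')$, and give $\mathbf Y$ any address. Otherwise some address has no record, since choosing one record per address would 3-colour $G$. Assign that address to $\mathbf Y$, and any records to $(U,\mathbf Z)$ and $(U',\mathbf Z')$. In both cases every record is a possible value of $(u,\mathbf x)$, so $I\in[\![B]\!]$.

Suppose instead that $G$ has a proper colouring with colours $01,10,11$. Let $I$ consist of $T$ and one record for each address, carrying its colour, where different records have different first components. Then $I$ satisfies (∗∗), and $\mathrm{Err}$ never holds on its records. Whichever address is assigned to $\mathbf Y$, no homomorphism hits the record with that address. So $I\notin[\![B]\!]$.

Thus $A_\ell\le_{K_*}B$ and $A_\ell\equiv_{K_*}B$ each hold exactly when $G$ is not 3-colourable. ∎

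## 5 Issues with Minimality under Constraints

Three examples show what a core theory under constraints can achieve. The first concerns the size of the basis.

**Example 2.** For a non-empty set $M\subseteq\{0,1\}^\ell$, let
$$C_M=T\cup\{\mathsf L(u_w,c_i,w_i)\mid w\in M,\ 1\le i\le\ell\},$$
where the $u_w$ are distinct open nulls. Each $C_M$ is safe for $K_*$, and its worlds satisfy (∗∗). Conversely, a world satisfying (∗∗) is in $[\![C_M]\!]$ when $M$ is the set of words in its records.

A homomorphism $C_{M'}\to C_M$ must send each $u_w$ to $u_w$. Hence $C_M\le C_{M'}$ forces $M=M'$. The instances $C_M$ therefore form the basis of $A_\ell$. Moreover, the only endomorphism of $C_M$ is the identity, so $C_M$ embeds into every instance equivalent to it.

The second example concerns the hypothesis on $K$.

**Example 3.** Let $K$ be defined by the inclusion dependency $R(x,y)\to Q(y)$. This class is closed under induced subinstances, but not under all subinstances. Put
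$$A=\{Q(x),R(x,y)\},\qquad B_n=\{Q(x_i),R(x_i,x_{i+1})\mid 0\le i<n\}.$$
In a legal world of $A$, every value satisfies $Q$ and has an $R$-successor. So $A\le_K B_n$ for all $n\ge1$.

Suppose that some finite $\mathcal C$ makes conditions 1 and 2 of Theorem 2 equivalent for all $\mathcal B$. Every $C\in\mathcal C$ then receives a homomorphism from every $B_n$, and so contains a directed $R$-cycle. Taking $\mathcal B=\mathcal C$ also gives $A\le_K\mathcal C$.

Now take a directed cycle longer than every $|C|$, with $Q$ on all its vertices. It is a legal world of $A$, but it receives no homomorphism from any $C\in\mathcal C$. This is a contradiction.

The third example shows that a redundant closed null may be needed for safety.

**Example 4.** Let $K$ allow at most one loop $R(d,d)$, and let $C=\{R(x,y),R(V,V)\}$. This instance is safe. Its worlds are all $R$-instances that contain a loop, and opening $V$ does not change them. However, any equivalent instance maps to $C$, and so has no constants. If it also has no closed nulls, then it has a loop on an open null, and two copies of it violate the constraint.

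These examples prove the following.

**Theorem 5.**

1. *Under $K_*$, an instance with $2\ell+4$ atoms can have a basis with $2^{2^\ell}-1$ members, one of which requires $\ell2^\ell+4$ atoms.*
2. *There are a class defined by one inclusion dependency, closed under induced subinstances, and an instance for which no finite $\mathcal C$ makes conditions 1 and 2 of Theorem 2 equivalent for all $\mathcal B$.*
3. *A safe instance can be equivalent to instances without closed nulls, none of which is safe.*

## 6 Minimality in OCWA\*

This section involves no constraints. Following FKT, an instance is *annotation-minimal* if opening any non-empty set of its closed nulls changes its semantics. It is *sub-minimal* if no proper subinstance is equivalent to it.

### 6.1 Closed Nulls of Equivalent Instances

For two annotation-minimal instances, Corollary 1 below is due to FKT [7, Theorem 10 and its corollaries]. The proof in their appendix combines maps $r_i:J_i\to I_i$ into a single map. The instances $J_i$ there share frozen open nulls, on which the $r_i$ need not agree. We therefore give an independent proof, by a pumping argument.

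**Lemma 3.** *Let $A[\mathbf X]$ and $B[\mathbf Y]$ have no nulls in common, and let $h:B\to A$ and $h':A\to B$ be witnesses. Let $\sigma$ be the partial map on $\mathbf X\cup\mathbf Y$ that acts as $h'$ on $\mathbf X$ and as $h$ on $\mathbf Y$, and is defined where the value is a closed null. Let $\mathbf Z$ consist of the members of $\mathbf X$ that lie on cycles of $\sigma$. Then $A[\mathbf X]\equiv A[\mathbf Z]$, where $A[\mathbf Z]$ is obtained by opening the nulls in $\mathbf X\setminus\mathbf Z$.*

*Proof.* Opening nulls only adds worlds, so we must show $A[\mathbf Z]\le A[\mathbf X]$. We may assume that $\mathbf X$ is non-empty. Put $m=|\mathbf X|+|\mathbf Y|$, let $\nu$ be the number of nulls of $A$, and fix an even number $\lambda>(\nu+1)m$.

*A chain of copies.* Let $(A_j,e_j)$ be $(A,h)$ for even $j$ and $(B,h')$ for odd $j$. Thus each $e_j:A_{j+1}\to A_j$ is a witness. Define maps $g_j$ on the terms of $A_j$, fixing constants, as follows.

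- The map $g_0$ is the identity, and all nulls of $A$ have *level* $0$.
- The map $g_{j+1}$ sends each closed null $V$ to $g_je_j(V)$. It sends each open null $y$ to a new null $y^{(j+1)}$ of level $j+1$.

Let $G=\bigcup_{j\le\lambda}g_j(A_j)$. In $G$ we have
$$\mathrm{cov}_{A_j}(g_j)\subseteq\mathrm{cov}_{A_{j+1}}(g_je_j)=\mathrm{cov}_{A_{j+1}}(g_{j+1}).$$
So each atom $k$ of $A=g_0(A)$ is hit by some $f_k:A\to G$ that agrees with $g_\lambda$ on $\mathbf X$.

Let $\rho$ be the identity on $A$, and put $\rho(y^{(j)})=e_0\cdots e_{j-1}(y)$. By induction $\rho g_j=e_0\cdots e_{j-1}$, so $\rho:G\to A$ is a homomorphism.

*Claim.* Every null of $g_j(A_j)$ outside $\mathbf Z$ has level between $j-m$ and $j$.

The upper bound follows by induction. For the lower bound, only $g_j(V)$ with $V$ closed and $j>m$ needs attention. Whenever $i\le j$ and $\sigma^i(V)$ is defined, we have $g_j(V)=g_{j-i}(\sigma^i(V))$.

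If $\sigma^m(V)$ is defined, then the orbit of $V$ has entered a cycle by that step. Hence $g_j(V)=\sigma^j(V)\in\mathbf Z$. Otherwise let $i<m$ be largest such that $\sigma^i(V)$ is defined. Then $g_j(V)=g_{j-i-1}(t)$ for a constant or open null $t$. So $g_j(V)$ is a constant or has level $j-i-1\ge j-m$. This proves the claim.

*Cutting the chain.* Fix $k$. The instance $f_k(A)$ has at most $\nu$ nulls. So for some $\theta\in\{0,m,\dots,\nu m\}$, none of them has level in the interval $(\theta,\theta+m]$. Define $\tau:f_k(A)\to A[\mathbf Z]^2$ on nulls by
$$\tau(t)=\begin{cases}\pi_2\rho(t)&\text{if }t\text{ has level at most }\theta,\\ \pi_1\rho(t)&\text{if }t\text{ has level above }\theta+m.\end{cases}$$
The two expressions agree on $\mathbf Z$ and on constants. By the claim, the remaining nulls of any one atom all fall under the same case. Hence $\tau$ is a homomorphism.

We have $\tau(k)=\pi_2(k)$. Since $\lambda-m>\theta$, the claim also shows that $\tau f_k$ agrees on $\mathbf X$ with $\pi_1\rho g_\lambda$, a map that does not depend on $k$. Thus
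$$\pi_2(A)\subseteq\mathrm{cov}_{A[\mathbf X]}(\pi_1\rho g_\lambda),$$
and Lemma 1 gives $A[\mathbf Z]\le A[\mathbf X]$. ∎

**Corollary 1.** *Let $A[\mathbf X]$ be annotation-minimal, and let $B[\mathbf Y]\equiv A[\mathbf X]$. After renaming the nulls of $B$, we have $\mathbf X\subseteq\mathbf Y$, and there are witnesses in both directions that fix $\mathbf X$ pointwise. If $B$ is also annotation-minimal, then $\mathbf X=\mathbf Y$.*

*Proof.* Take witnesses $h$ and $h'$ as in Lemma 3. Annotation-minimality gives $\mathbf Z=\mathbf X$. So $h'$ maps $\mathbf X$ injectively into $\mathbf Y$, and $hh'$ permutes $\mathbf X$. Let $r$ be the order of this permutation. Replace $h$ by the witness $(hh')^{r-1}h$, and rename each $h'(X)$ to $X$. The last assertion follows by symmetry. ∎

In particular, the annotation-minimal instances are those with the fewest closed nulls in their equivalence class.

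### 6.2 Multicores for Arbitrary Annotations

Say that $D$ *covers* $D'$ if the homomorphisms $D\to D'$ together hit all of $D'$. We use the following results of FKT on PCWA [7, Theorems 6 and 7, and the paragraph after Theorem 7]. Every un-annotated instance $D$ has a finite non-empty set $\varpi(D)$ of reflective subinstances, its *multicore*, with these properties.

- **(M1)** $D$ and $D'$ cover each other if and only if $\varpi(D)=\varpi(D')$, up to isomorphism of members.
- **(M2)** Let $\chi(D)$ be the union of the members of $\varpi(D)$, with their nulls renamed apart. Then $D$ and $\chi(D)$ cover each other.
- **(M3)** Each $E\in\varpi(D)$ has an atom $k_E$ such that, if $E'\in\varpi(D)$ and $u:E'\to E$ hits $k_E$, then $E'=E$ and $u$ is an automorphism.

For an annotated instance $A$, define $\varpi(A)$ and $\chi(A)$ as FKT do. First open closed nulls, preserving the semantics, until the instance is annotation-minimal. Then apply $\varpi$ and $\chi$, reading the remaining closed nulls as constants. Each member of the multicore contains all of these closed nulls, because the retraction onto it fixes them.

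Two multicores are *equal* if they coincide after renaming open nulls within each member, and renaming closed nulls by one bijection common to all members.

Items 1 and 2 below are essentially those of [7, Theorem 11]. Item 3 is obtained there only for annotation-minimal $B$. The general case does not follow by opening nulls, because a subinstance that is equivalent after opening need not be equivalent before.

**Theorem 6.** *Let $A$ and $B$ be arbitrary annotated instances.*

1. *$A\equiv B$ if and only if $\varpi(A)=\varpi(B)$. Moreover, $\chi(A)$ is annotation-minimal and equivalent to $A$.*
2. *If $A\equiv B$, then every member of $\varpi(A)$ is a reflective subinstance of $B$, up to a renaming that sends closed nulls to closed nulls.*
3. *If $A\equiv B$, then some homomorphism $\mu:\chi(A)\to B$ maps closed nulls injectively to closed nulls and satisfies $\mu(\chi(A))\equiv B$.*

*Consequently, every sub-minimal instance equivalent to $A$ is an image of $\chi(A)$, and there are finitely many such instances up to renaming.*

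*Proof.* Suppose that two instances have the same closed nulls $\mathbf X$. Reading $\mathbf X$ as constants, a witness that fixes $\mathbf X$ yields a cover: take $g=\mathrm{id}$ in the definition. Conversely, if there is such a cover, then each of its members is a witness. Items 1 and 2 now follow from Corollary 1, (M1) and (M2).

For item 3, write $C[\mathbf X]=\chi(A)$ and $B=B[\mathbf Y]$. By Corollary 1, we may assume that $\mathbf X\subseteq\mathbf Y$, and that there are witnesses $h:B\to C$ and $h':C\to B$ fixing $\mathbf X$. All homomorphisms in the rest of the proof fix $\mathbf X$.

Regard the members $E$ of $\varpi(A)$ as subinstances of $C$. Each has a retraction $q_E:C\to E$, because every other member maps to $E$ through $A$.

Link two atoms of $C$ if they share an open null. A *block* is a connected component of the atoms that contain open nulls. Each block lies in one member $E$, and homomorphisms can be chosen independently on different blocks. Choose an inclusion-minimal set $\mathcal D$ of blocks such that every atom of $C$ with an open null is hit by a homomorphism $D\to C$ with $D\in\mathcal D$.

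*Claim.* Let $D\in\mathcal D$ lie in $E$. Then $D$ has an atom $k$ such that, whenever $D'\in\mathcal D$ and $u:D'\to E$ hits $k$, we have $D'=D$ and $u$ is an automorphism of $D$.

If $k_E\in D$, take $k=k_E$. Let $D'$ lie in $E'$, and extend $u$ to $E'$ by using $q_E$ on the other blocks. By (M3), $E'=E$ and the extension is an automorphism. It fixes every atom outside $D'$, so it permutes the atoms of $D'$. Since $u$ hits $k$, it follows that $D'=D$.

If $k_E\notin D$, minimality of $\mathcal D$ provides an atom $k\in D$ that is not hit from any other block in $\mathcal D$. Then $D'=D$. Extend $u$ by the identity to an endomorphism of $E$. This extension hits $k_E$, so it is an automorphism by (M3), and it again permutes the atoms of $D$. This proves the claim.

*Placing one block in $B$.* Fix $D$, $E$ and $k$ as in the claim. Since $h$ is a witness, some $w:B\to C^2$ agrees with $\pi_1h$ on $\mathbf Y$ and sends an atom $t$ of $B$ to $\pi_2(k)$.

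Since $h'$ is a witness, $t$ is the image of an atom of $C$ under some homomorphism. That atom contains an open null, because $\pi_2(k)$ does. By the choice of $\mathcal D$, the atom $t$ is therefore hit by some $u_D:D'\to B$ with $D'\in\mathcal D$.

The map $\alpha=q_E\nabla wu_D$ hits $k$. By the claim, $D'=D$ and $\alpha$ is an automorphism of $D$. Hence $wu_D$ sends open nulls to open nulls. The block $D$ is connected, no atom of $C^2$ contains open nulls from both copies, and $wu_D$ hits $\pi_2(k)$. So $wu_D$ lands in the second copy.

It follows that $w_D=\langle\pi_1,\pi_2q_E\rangle w$ satisfies $w_Du_D=\pi_2\alpha$. Also, $w_D$ still agrees with $\pi_1h$ on $\mathbf Y$.

*Combining the blocks.* Define $\mu$ to be $u_D$ on each $D\in\mathcal D$, and $h'$ elsewhere. Put $B'=\mu(C)$. Then $B'\le C$, because $\mu$ maps $C$ onto $B'$ and sends closed nulls to closed nulls.

For the converse, let $\Gamma=\mathrm{cov}_{B'}(\pi_1h|_{B'})\subseteq C^2$. This set has three properties:

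- it contains every atom without open nulls, since $\mu$ and $h$ fix those atoms;
- it contains $\pi_2(D)$ for each $D\in\mathcal D$, by restricting $w_D$ to $B'$;
- it is closed under $\langle\pi_1,\pi_2e\rangle$ for every endomorphism $e$ of $C$.

Every homomorphism $D\to C$ extends by the identity to an endomorphism of $C$. So the choice of $\mathcal D$ gives $\pi_2(C)\subseteq\Gamma$. By Lemma 1, $C\le B'$. ∎

## 7 Minimality under Constraints

We now combine the basis with the multicore.

**Definition 3.** The *$K$-multicore* of $\mathcal A$ is the finite family
$$\varpi_K(\mathcal A)=\{\varpi(C)\mid C\in\beta_K(\mathcal A)\}.$$

**Theorem 7.** *Let $K$ be any class of worlds closed under subinstances, and let $\mathcal A$ and $\mathcal B$ be finite sets of annotated instances over $P$. Then $\varpi_K(\mathcal A)$ does not depend on the choice of basis, and the following hold.*

1. *$\mathcal A\equiv_K\mathcal B$ if and only if $\varpi_K(\mathcal A)=\varpi_K(\mathcal B)$.*
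2. *The set $\mathcal A^\circ=\{\chi(C)\mid C\in\beta_K(\mathcal A)\}$ satisfies $\mathcal A^\circ\equiv_K\mathcal A$. It is the semantically least such set: if $\mathcal B\equiv_K\mathcal A$, then $[\![\mathcal A^\circ]\!]\subseteq[\![\mathcal B]\!]$.*
3. *If $\mathcal B\equiv_K\mathcal A$ and the members of $\mathcal B$ are safe, then there is an injection $C\mapsto B_C$ from $\beta_K(\mathcal A)$ to $\mathcal B$ with $B_C\equiv C$. Every member of $\varpi(C)$ is a reflective subinstance of $B_C$, up to renaming.*
4. *In the situation of item 3, if $B_C$ is sub-minimal, then it is an image of $\chi(C)$.*

*Proof.* A basis exists by Theorem 1. Its members are unique up to equivalence by Theorem 2, so their multicores are unique by Theorem 6(1).

For item 1, two $K$-equivalent sets have the same bases, by Definition 1. Conversely, if the $K$-multicores are equal, then Theorem 6(1) pairs the two bases by equivalence. So the legal worlds coincide.

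Item 2 follows from $\chi(C)\equiv C$ and the implication 1⇒2 of Theorem 2.

For items 3 and 4, choose one member of $\mathcal B$ from each $\le$-maximal equivalence class. These members are safe, so they form a basis of $\mathcal A$. Theorem 2 gives the injection, and items 2 and 3 of Theorem 6 give the remaining assertions. ∎

If $K$ contains all worlds, then every instance is safe and $\beta_K(A)=\{A\}$. Theorem 2 then reduces to the cover characterization of FKT. Theorem 7 reduces to their multicore theorem, without its annotation-minimality hypothesis. Under egds, Theorem 3 shows that an instance with a legal world still has a single multicore.

Safety cannot be omitted from item 3. In Example 2, the $K_*$-multicore of $A_\ell$ involves an instance exponentially larger than $A_\ell$.

## 8 Discussion and Conclusion

For constraints preserved by deleting tuples, questions about legal worlds reduce to unconstrained questions about finitely many annotated instances. Covers and multicores therefore continue to characterize implication and equivalence. The cost of the reduction depends on the constraints. Egds cause no growth and leave both problems in NP, whereas one cardinality bound makes them coNEXPTIME-complete.

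Two questions remain. First, our size bound requires violations of bounded size, so we have not determined the complexity for constraints such as planarity, although Proposition 1 gives decidability. Second, Example 3 rules out a finite basis for inclusion dependencies in general. It would be useful to identify the sets of tuple-generating dependencies for which a finite test set as in Theorem 2 always exists.
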